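# Wilcoxon Random Forests in Sparse Location–Scale Models with Analytic Errors: Skewness Gives Consistency under Almost Every Design

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wilcoxon random forest (WRF) estimates a whole conditional distribution, yet it chooses splits with a test for location. Its published consistency theorem assumes that the forest localizes. We determine when the splitting rule itself is sufficient in location–scale regression. Location and scale are arbitrary Hölder functions of a fixed number of bounded covariates, the outcome may be monotonically transformed, and there may be almost exponentially many noise covariates independent of these. The error has an analytic density with regular tails and finite moments. If it is asymmetric, the WRF is consistent in mean Kolmogorov distance for almost every small perturbation of the density of the relevant covariates, provided that leaves grow suitably and a fixed fraction of covariates is tried at each node. If it is symmetric, there are models in which the WRF is inconsistent on an open set of designs. With mean-zero errors, squared-error splitting fails in those models whatever the skewness. For errors with full support, a one-sided detection limit restores consistency, even under normality. The results rest on a rigidity theorem for continuous families of distributions that the Wilcoxon test cannot separate. We also obtain a polynomial rate for analytic models with full-support errors, and exact rates for a thresholded Wilcoxon tree in monotone scale models.

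## 1 Introduction

Random forests (Breiman, 2001) are often asked to predict quantiles and threshold probabilities, which depend on the spread of an outcome as well as its center. Quantile regression forests (QRF; Meinshausen, 2006) split by squared error and can miss covariates that change only the spread (Athey et al., 2019; Hothorn and Zeileis, 2021). The usual remedy is to split on several scores at once or on a kernel distance (Ćevid et al., 2022).

The Wilcoxon random forest (WRF) of Shi, Shepherd and Li (2026) uses a single statistic, the rank sum. Those authors report gains over the QRF for skewed, heteroscedastic outcomes, and they apply the method to HIV viral loads that mostly fall below a detection limit. Their consistency theorem assumes that the forest weights concentrate near the prediction point, and they note that this is not derived from the splitting rule. It is not evident that a location test can do the job. Two normal distributions with equal means and unequal variances are tied under the Wilcoxon comparison (see Grendar, 2026). For any continuous error distribution, a change of scale can be hidden by a compensating shift.

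Existing forest theory does not settle the matter. The distributional results of Athey et al. (2019) and Ćevid et al. (2022) force localization through balanced, randomized splits in fixed dimension. Results that use the greedy criterion concern conditional means, under additivity (Scornet et al., 2015; Klusowski and Tian, 2024) or an assumed lower bound on the impurity decrease (Chi et al., 2022; Mazumder and Wang, 2023; Xu et al., 2026).

In this paper, we answer the question for sparse location–scale models with analytic errors and independent noise covariates. The location and scale functions need only be Hölder continuous, so they may interact arbitrarily and may be chosen to compensate for each other. When the errors have all moments, a suitably tuned WRF learns all such models, under almost every covariate design, **if and only if the errors are asymmetric**. For errors supported on the whole line, a one-sided detection limit removes the symmetric exception.

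The reason is that Wilcoxon ties are not transitive. A node compares each conditional distribution with the mixture of all those in the node. To hide a change of scale from one mixture, the location must solve one equation for each covariate value. To hide it from all nearby mixtures, it must solve one equation for each pair of values. We prove that skewness makes this impossible, and that a family tied with its own mixture then has a comparison kernel of infinite rank.

Two ingredients are familiar as defects of rank tests. The Wilcoxon test reacts to unequal variances under skewness (Fagerland and Sandvik, 2009). Intransitivity (Brown and Hettmansperger, 2002) can make a rank effect vanish for one allocation of sample sizes and not for another (Brunner et al., 2018). The latter is the closest precursor of our argument that we know of. Perturbing the design to analyze a greedy tree follows Brutzkus et al. (2020), who treat Boolean functions.

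Section 2 introduces Wilcoxon ties and states the rigidity theorem. Section 3 derives consistency of the forest. Section 4 gives the converse, the comparison with the QRF, and exact rates. Section 5 applies the results to detection limits, and Section 6 discusses their scope. All proofs are in the Supplementary Materials.

## 2 Rank-Based Splitting and Wilcoxon Ties

### 2.1 Review of Splitting Criteria: Ranks and Squared Errors

For independent $Y\sim F$ and $Y'\sim F'$, define

$$\omega(F,F')=E\operatorname{sgn}(Y'-Y)=\int\{F(y)+F(y-)-1\}\,dF'(y).$$

The two distributions are *tied* if $\omega(F,F')=0$. The form $\omega$ is bilinear and antisymmetric. With $\|\cdot\|$ denoting the supremum norm,

$$|\omega(F_1,F_1')-\omega(F_2,F_2')|\le2\|F_1-F_2\|+2\|F_1'-F_2'\|.\tag{1}$$

Suppose a tree is grown on $m$ observations. A candidate split has children $L,R$ of sizes $n_L,n_R$, with empirical distribution functions $\hat F_L,\hat F_R$. Put

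$$\hat S=\left\{\frac{n_Ln_R}{m(n_L+n_R)}\right\}^{1/2}|\omega(\hat F_L,\hat F_R)|.\tag{2}$$

By Proposition 1 of Shi et al. (2026), their rank-based impurity reduction equals $m(n_L+n_R)^2\hat S^2/4$. A Wilcoxon tree therefore maximizes $\hat S$ within each node. Squared-error splitting is obtained by replacing $\omega$ with the difference of the child means.

### 2.2 Location–Scale Outcomes and Balanced Errors

For $\theta=(\mu,\sigma)\in\mathbb R\times(0,\infty)$, let $F_\theta$ be the distribution function of

$$Y_\theta=\max(\mu+\sigma\epsilon,\;y_*).$$

Here $y_*$ is a lower detection limit, and $y_*=-\infty$ means that there is none. An upper limit is handled by reflection.

**Assumption 1 (Analytic errors).** The error $\epsilon$ has a bounded density $f$ that is positive and real-analytic on an open interval $J$ and zero elsewhere. If $J$ is unbounded above, the distribution function $G$ of $\epsilon$ extends to a bounded holomorphic function on some sector $\{z:\operatorname{Re}z>R,\ |\operatorname{Im}z|<\delta\operatorname{Re}z\}$. The mirror condition holds if $J$ is unbounded below. If $y_*>-\infty$, then $J=\mathbb R$.

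Examples with $J=\mathbb R$ are the normal, skew-normal, logistic and Student distributions and finite normal mixtures. Other examples are the log-normal distribution and the gamma, Weibull and beta distributions with shape parameters at least one.

With $\epsilon'$ an independent copy of $\epsilon$, define

$$\Omega_z(t)=E\operatorname{sgn}\{e^t(\epsilon'-z)-(\epsilon-z)\}.$$

This odd function of $t$ is the Wilcoxon effect of dilating the error about $z$. We call the errors *balanced* if $\Omega_z\equiv0$ for some $z$.

**Proposition 1 (Balance and symmetry).** *Let Assumption 1 hold. Symmetric errors are balanced. If the mean exists and differs from the median, the errors are not balanced. If all moments are finite, the errors are balanced if and only if they are symmetric.*

Some moment condition is needed in the last statement. Section S1.1 gives an asymmetric, balanced density with Cauchy tails.

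### 2.3 Rigidity of Wilcoxon Ties

Write $K(\theta,\theta')=\omega(F_\theta,F_{\theta'})$. The *Wilcoxon rank* of a parameter set $\Theta$ is the supremum of the ranks of the matrices $(K(\theta_i,\theta_l))$ over finite subsets of $\Theta$. Equivalently, it is the dimension of the span of the functions $K(\theta,\cdot)$ on $\Theta$. Rank zero means that all pairs are tied.

For a probability measure $\nu$ on parameters, put

$$F_\nu=\int F_\theta\,d\nu(\theta),\qquad g_\nu(\theta)=\omega(F_\nu,F_\theta).$$

**Theorem 1 (Rigidity).** *Let Assumption 1 hold, and suppose that*

$$\text{the errors are not balanced, or }\;y_*>-\infty.\tag{3}$$

*Let $\nu$ have compact, connected support $\Theta$ containing more than one point. If $g_\nu=0$ on $\Theta$, then $\Theta$ has infinite Wilcoxon rank. In particular, no nonconstant continuous path of parameters is pairwise tied.*

Condition (3) is necessary. If it fails, the dilations of the error about its median form a pairwise tied path.

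## 3 Wilcoxon Random Forest

### 3.1 Model and Algorithm

The training data are $n$ independent copies of $(\mathbf X,Y)$, with $p=p_n$ covariates.

**Assumption 2 (Sparse location–scale model).** For a fixed $s$, the vector $\mathbf X_{1:s}$ has a continuous, positive density $q$ on $[0,1]^s$, called the *design*. The other covariates have continuous marginal distributions and are jointly independent of $(\mathbf X_{1:s},Y)$. The outcome is

$$Y=H\big[\max\{\mu(\mathbf X_{1:s})+\sigma(\mathbf X_{1:s})\epsilon,\;y_*\}\big],$$

where $H$ is strictly increasing, $\epsilon$ is independent of $\mathbf X$, and $\mu$ and $\sigma>0$ are Hölder continuous with some positive exponent.

The algorithm is not told $H$, the error distribution, or which covariates matter. We write $\theta(\mathbf x)=(\mu(\mathbf x),\sigma(\mathbf x))$ and $F_{\mathbf x}=F(\cdot\mid\mathbf x)$.

We use the forest of Shi et al. (2026), with $B\ge1$ trees.

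1. Grow each tree on $m=\lceil(1-e^{-1})n\rceil$ observations sampled without replacement.
2. At each node, draw *mtry* covariates. A split is *admissible* if each child contains at least $k$ subsample observations.
3. Make the admissible split on the drawn covariates that maximizes (2), provided $\hat S\ge\lambda$. Otherwise the node is a leaf.
4. Form the empirical distribution function in each leaf from all $n$ observations, and average over trees to obtain $\hat F(\cdot\mid\mathbf x)$.

Taking $\lambda=0$ gives stopping by node size alone. There is no sample splitting and no constraint on split proportions. By QRF we mean the same algorithm with squared-error splitting. For a new covariate vector $\mathbf X$, define

$$\mathcal R_n=E\|\hat F(\cdot\mid\mathbf X)-F_{\mathbf X}\|,\qquad \eta_n=\{\log(np)/n\}^{1/2}.$$

**Assumption 3 (Tuning).** We have $k/\log(np)\to\infty$, $k/n\to0$ and $\lambda\to0$. Either $\textit{mtry}=p$, or $\lambda=0$ and $\textit{mtry}\ge\rho p$ for a fixed $\rho>0$.

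Such a choice of $k$ exists whenever $\log p=o(n)$.

### 3.2 Blind Boxes and Revealing Designs

A *box* is a set $A=\prod_{j\le s}[a_j,a_j+\ell_j]\subseteq[0,1]^s$. Sides of length zero are allowed, so the collection $\mathcal A$ of boxes is a compact polytope in $\mathbb R^{2s}$. Let $T_A\mathbf u=(a_j+\ell_ju_j)_{j\le s}$, and let $\mathbf U$ have density proportional to $q(T_A\mathbf u)$ on $[0,1]^s$.

For $0<t<1$, let $\pi=P(U_j\le t)$. Let $F_L$ and $F_R$ be the conditional means of $F_{T_A\mathbf U}$ given $U_j\le t$ and $U_j>t$. The population splitting criterion is

$$\Gamma_A(j,t)=\{\pi(1-\pi)\}^{1/2}|\omega(F_L,F_R)|,\qquad\Gamma^*(A)=\max_{j,t}\Gamma_A(j,t),$$

with $\Gamma_A(j,0)=\Gamma_A(j,1)=0$. It is jointly continuous in $(A,t)$ and vanishes when $\ell_j=0$.

Call $A$ *blind* if $\Gamma^*(A)=0$. Let $\operatorname{osc}(A)$ be the diameter of $\theta(A)$. A design is *revealing* for the model if every blind box has $\operatorname{osc}(A)=0$.

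To define "almost every design", fix any positive Hölder density $q_0$. List the monomials in $s$ variables as $\varphi_1,\varphi_2,\ldots$, and choose weights $w_l>0$ with $\sum_lw_l(1+\deg\varphi_l)<\min q_0$. For independent $\xi_l$ uniform on $[-1,1]$, set

$$q_\xi\ \propto\ q_0+\sum_lw_l\xi_l\varphi_l.\tag{4}$$

The weights may be arbitrarily small. The conditional distribution of $Y$ given $\mathbf X$ is not perturbed.

**Theorem 2 (Almost every design is revealing).** *Fix a conditional distribution satisfying Assumptions 1–2 and (3). For every $q_0$ and every choice of weights in (4), the design $q_\xi$ is revealing for almost every $\xi$.*

For some models no perturbation is needed, but in general it cannot be dropped.

**Proposition 2 (Unperturbed designs).** *Let Assumptions 1–2 hold with no detection limit.*

*(a) Suppose $J=\mathbb R$, the errors are not balanced, and $\mu$ and $\log\sigma$ are additive functions of disjoint sets of covariates. Then every product design is revealing.*

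*(b) Suppose $J$ is bounded, $s=1$ and $\sigma(x)=1+x$. For every design there is a Lipschitz $\mu$ for which the root is blind.*

### 3.3 Consistency of the WRF

**Theorem 3 (Consistency).** *Let Assumptions 1–2 hold with a revealing design.*

*(a) Under Assumption 3, $\mathcal R_n\to0$.*

*(b) Suppose that $J=\mathbb R$, that $\mu,\sigma,q$ are real-analytic near $[0,1]^s$, and that $\textit{mtry}=p$. There are $C,\gamma>0$, depending on the model and design but not on $n,p,k,\lambda,B$, such that*

$$\mathcal R_n\le C\Big[(\lambda^2+k/n)^\gamma+\{\log(np)/k\}^{1/2}\Big].$$

Under (3), Theorem 2 makes part (a) valid for almost every design. The designs $q_\xi$ are analytic, as part (b) requires, when $q_0$ is analytic near the cube and $\sum_lw_l2^{\deg\varphi_l}<\infty$.

## 4 Comparisons and Rates

### 4.1 Forest Comparisons: Symmetric Errors and the QRF

**Theorem 4 (Inconsistency).** *Let Assumptions 1–2 hold with no detection limit.*

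*(a) Suppose $\Omega_z\equiv0$ and $Y=(1+X_1)(\epsilon-z)$. If $\lambda\ge C_0\eta_n$ for a sufficiently large constant $C_0$, the WRF has $\liminf\mathcal R_n>0$ under every design.*

*(b) Fix $\gamma\in(0,1)$ and an integer $d>2(1-\gamma)/\gamma$. There are $a,\delta>0$ such that the following holds for*

$$Y=a(X_1+\cdots+X_d)+(1+X_{d+1})\epsilon\tag{5}$$

*whenever $\|q-1\|\le\delta$, $k\ge n^\gamma$, $\lambda\ge0$, $\textit{mtry}=p$ and $\log p=n^{o(1)}$.*

- *If $\epsilon$ is symmetric about zero, the WRF has $\liminf\mathcal R_n>0$.*
- *If $\epsilon$ has mean zero and all moments finite, the QRF has $\liminf\mathcal R_n>0$.*

Part (b) shows that the failure does not depend on early stopping. With $q_0=1$ and small weights, it covers every design in (4). Take the centered $\chi^2_3$ errors used by Shi et al. (2026), and let $k=\lceil n^\gamma\rceil$ and $\lambda=0$. In model (5), under almost every one of these designs, the WRF is consistent and the identically tuned QRF is not.

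Proposition 1 and Theorems 2–4 give the following characterization.

**Corollary 1 (Skewness is necessary and sufficient).** *Let the errors satisfy Assumption 1 and have all moments finite, and suppose there is no detection limit. The following are equivalent.*

1. *The errors are not symmetric about any point.*
2. *For every conditional distribution in Assumption 2 and every family (4), almost every $\xi$ has the property that $\mathcal R_n\to0$ for the WRF under all tunings in Assumption 3.*

### 4.2 Exact Rates in Scale Models

In a pure scale model, the rate is determined by the order to which $\Omega_0$ vanishes.

**Theorem 5 (Exact exponent).** *Let Assumptions 1–2 hold with $\mu=0$, no detection limit and a revealing design. Suppose $\sigma$ is continuously differentiable and none of its $s$ partial derivatives vanishes on the cube. Suppose $\Omega_0(t)\sim\kappa t^r$ as $t\downarrow0$, with $\kappa\ne0$ and $r\ge1$. Put*

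$$h_n=\{\log(np)/n\}^{1/(s+2r)},$$

*and assume $h_n\to0$. Take $\textit{mtry}=p$, $k=o(nh_n^s)$ and $\lambda=C_0\eta_n$, with $C_0$ sufficiently large. Then, for large $n$,*

$$E\sup_{\mathbf x}\|\hat F(\cdot\mid\mathbf x)-F_{\mathbf x}\|\le Ch_n.$$

*For a single tree, also $\mathcal R_n\ge ch_n$.*

Since $\Omega_0(t)=2EG(e^t\epsilon)-1$, dominated convergence gives $\Omega_0'(0)=2\int zf(z)^2dz$. Two examples show the possible behavior.

**Mean-zero gamma errors.** For a unit-rate gamma variable centered at its mean, $\int zf^2=-\frac12\int f^2$, so $r=1$. The same holds for centered $\chi^2_3$ errors by rescaling. The WRF then attains the usual Lipschitz exponent $1/(s+2)$. On the untransformed scale, the population squared-error criterion is identically zero.

**A hidden change of scale.** Let $\epsilon+3/2$ be gamma with shape 2 and rate 1. For $t\le0$ and $v=(1-e^t)/2$, direct integration gives

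$$\Omega_0(t)=1-e^{-3v}\big(1-\tfrac32v^2\big)(1-v)^{-3}=t^3/8+O(t^4).$$

Neighboring distributions are now tied to second order. The tree still learns the scale, but with exponent $1/(s+6)$.

## 5 Application to Detection Limits

Condition (3) holds whenever there is a one-sided detection limit. Theorems 2 and 3 therefore cover the heteroscedastic Tobit model, a natural model for log viral load. In that model the censored outcome is learned under almost every design, although Theorem 4 shows that the uncensored outcome need not be.

This suggests imposing a detection limit on purpose.

**Corollary 2 (An artificial detection limit).** *Let Assumptions 1–3 hold with $J=\mathbb R$ and a fully observed outcome. Fix any $y_0$ in the range of $H$. Grow the trees using $\max(Y_i,y_0)$, and form the leaf distributions from the original $Y_i$. Then $\mathcal R_n\to0$ for almost every design (4), whether or not the errors are symmetric.*

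## 6 Discussion

Within the model studied here, one rank statistic is enough to learn both location and scale under almost every design, unless the errors are balanced and fully observed. This gives a precise reason for rank-based splitting to help when an outcome is both skewed and heteroscedastic.

The results have limits. Continuity of $\theta$ matters, because two isolated distributions can be tied for any error law. We therefore cover the errors of Scenario 2 in Shi et al. (2026), but not its step-function scale or unbounded covariates. Noise covariates must be independent of the relevant ones. The constants are not uniform over designs, and Theorem 5 shows that learning a compensated change of scale can be slow.

It remains open which families with three or more parameters are rigid in the sense of Theorem 1. We also do not know whether perturbing only the marginals of independent covariates suffices for arbitrary $\mu$ and $\sigma$.

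## References

Athey, S., J. Tibshirani, and S. Wager (2019). Generalized random forests. *Annals of Statistics* 47, 1148–1178.

Bierstone, E. and P. D. Milman (1988). Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS* 67, 5–42.

Boucheron, S., O. Bousquet, and G. Lugosi (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* 9, 323–375.

Breiman, L. (2001). Random forests. *Machine Learning* 45, 5–32.

Brown, B. M. and T. P. Hettmansperger (2002). Kruskal–Wallis, multiple comparisons and Efron dice. *Australian & New Zealand Journal of Statistics* 44, 427–438.

Brunner, E., F. Konietschke, A. C. Bathke, and M. Pauly (2018). Ranks and pseudo-ranks: paradoxical results of rank tests. arXiv:1802.05650.

Brutzkus, A., A. Daniely, and E. Malach (2020). ID3 learns juntas for smoothed product distributions. *Conference on Learning Theory*.

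Ćevid, D., L. Michel, J. Näf, P. Bühlmann, and N. Meinshausen (2022). Distributional random forests: heterogeneity adjustment and multivariate distributional regression. *Journal of Machine Learning Research* 23(333), 1–79.

Chi, C.-M., P. Vossler, Y. Fan, and J. Lv (2022). Asymptotic properties of high-dimensional random forests. *Annals of Statistics* 50, 3415–3438.

Fagerland, M. W. and L. Sandvik (2009). The Wilcoxon–Mann–Whitney test under scrutiny. *Statistics in Medicine* 28, 1487–1497.

Grendar, M. (2026). Detection coherence of tests. arXiv:2608.11177.

Hothorn, T. and A. Zeileis (2021). Predictive distribution modeling using transformation forests. *Journal of Computational and Graphical Statistics* 30, 1181–1196.

Klusowski, J. M. and P. M. Tian (2024). Large scale prediction with decision trees. *Journal of the American Statistical Association* 119, 525–537.

Lugosi, G. and A. Nobel (1996). Consistency of data-driven histogram methods for density estimation and classification. *Annals of Statistics* 24, 687–706.

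Mazumder, R. and H. Wang (2023). On the convergence of CART under sufficient impurity decrease condition. arXiv:2310.17114.

Meinshausen, N. (2006). Quantile regression forests. *Journal of Machine Learning Research* 7, 983–999.

Sauer, T., J. A. Yorke, and M. Casdagli (1991). Embedology. *Journal of Statistical Physics* 65, 579–616.

Scornet, E., G. Biau, and J.-P. Vert (2015). Consistency of random forests. *Annals of Statistics* 43, 1716–1741.

Shi, D., B. E. Shepherd, and C. Li (2026). Wilcoxon random forests for robust distributional prediction. arXiv:2609.31931.

Xu, Z., Y. Cai, and Y. S. Tan (2026). On stopping rules and spatial adaptation for CART. arXiv:2608.15649.

---

# Supplementary Materials

## S1 Technical Details and Proofs

Ranks and Kolmogorov distances are unchanged by $H$, so we take $H$ to be the identity. Positive constants $c,C$ may change from line to line and do not depend on $n$ or $p$.

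Cauchy's estimate in the sectors of Assumption 1 shows that $|z|f(z)$ is bounded. Hence, on compact parameter sets,

$$\|F_\theta-F_{\theta'}\|\le C|\theta-\theta'|.\tag{S1}$$

By (1), $K$ is locally Lipschitz.

### S1.1 Proof of Proposition 1

If $\epsilon$ is symmetric about $z$, reflecting both errors gives $\Omega_z=-\Omega_z$.

Conversely, suppose $\Omega_z\equiv0$, and put $\zeta=\epsilon-z$. Letting $t\to\infty$ gives $E\operatorname{sgn}\zeta=0$, so $z$ is the median and lies in $J$. Balance says that

$$EG(z+v\zeta)=\tfrac12\quad\text{for all }v>0.$$

If the mean exists, differentiation at $v=0$ gives $f(z)E\zeta=0$, so the mean equals the median.

Now let all moments be finite. Since $G$ is bounded and is smooth near $z$, its Taylor remainder of order $l$ at $z$ is at most $C_l|y|^{l+1}$ for every real increment $y$. Expanding in $v$ gives

$$G^{(l)}(z)\,E\zeta^l=0\quad\text{for all }l\ge1.$$

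Even moments are positive, so all derivatives of positive even order vanish. By analyticity, $G(z+y)+G(z-y)=1$ as long as both arguments lie in $J$. If one argument reaches an endpoint of $J$, this identity forces the other to reach the opposite endpoint. Thus $\epsilon$ is symmetric. ∎

For the heavy-tailed example, take

$$f(y)=\frac1{\pi(1+y^2)}\left\{1+\frac{2y(1-y^2)}{(1+y^2)^2}\right\}.$$

This distribution is invariant under $y\mapsto-1/y$, so its median is zero. It is asymmetric because $f'(0)\ne0$. Pairs of opposite sign make no net contribution to $\Omega_0$. The map $(\epsilon,\epsilon')\mapsto(-1/\epsilon',-1/\epsilon)$ shows that the contributions of positive and negative pairs cancel. Hence $\Omega_0\equiv0$.

### S1.2 Proof of Theorem 1

We continue a curve of finite rank to arbitrarily large scales. Viewed from there, it becomes a pure dilation, whose rank is either zero or infinite.

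Say that $\theta$ is *nested* in $\theta'$ if $\mu+\sigma\bar J\subseteq\mu'+\sigma'J$, where $\bar J$ is the closure of $J$ in $\mathbb R$. This is an open condition, and it always holds when $J=\mathbb R$.

**Lemma S1 (Analyticity).** *The kernel $K$ is real-analytic near every nested pair.*

*Proof.* Put $u=(\mu-\mu')/\sigma'$, $v=\sigma/\sigma'$, $e=(y_*-\mu)/\sigma$ and $e'=(y_*-\mu')/\sigma'$. Then

$$K(\theta,\theta')=1-G(e)G(e')-2\int_e^\infty G(u+vz)f(z)\,dz.$$

Let $(u,v)$ range over a small complex neighborhood of its value at a nested pair. For bounded $z\in\bar J$, the point $u+vz$ stays near a compact subset of $J$. For large $|z|$, it stays in a sector from Assumption 1. So $G(u+vz)$ is holomorphic in $(u,v)$ and uniformly bounded, and the integral with a fixed lower limit is holomorphic.

If $y_*$ is finite, then $J=\mathbb R$. Moving the lower limit adds an integral of an analytic function over a short segment, which is analytic in $(u,v,e)$. ∎

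Say that $\nu$ *meets* $\theta$ if $F_\nu$ has a density bounded away from zero on some open subinterval of $(\mu+\sigma J)\cap(y_*,\infty)$. This holds if $\theta$ lies in the support of $\nu$, or if a point of that support is nested in $\theta$.

**Lemma S2 (Crossing).** *Suppose $\nu$ meets $\theta=(\mu,\sigma)$.*

*(i) The function $g_\nu(\cdot,\sigma)$ is nondecreasing and has a positive lower right derivative at $\mu$.*

*(ii) If $\theta'\ne\theta$ and $g_\nu(\theta')=g_\nu(\theta)$, then $\sigma'\ne\sigma$, and the parameter with the smaller scale is nested in the other.*

*Proof.* We have $g_\nu(\theta)=E\psi(Y_\theta)$, where $\psi(y)=F_\nu(y)+F_\nu(y-)-1$. The function $\psi$ is nondecreasing. Its slope is bounded away from zero on an open interval that $Y_\theta$ visits with positive probability. This proves (i).

It also shows that $g_\nu(\theta')\ne g_\nu(\theta)$ if $(\mu'-\mu)+(\sigma'-\sigma)z$ has a constant nonzero sign on $J$. Under (ii), this affine function therefore has a zero $z_0\in J$, and $\sigma\ne\sigma'$. If $\sigma<\sigma'$, then

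$$(\mu+\sigma z-\mu')/\sigma'=z_0+(\sigma/\sigma')(z-z_0).$$

This contraction toward $z_0$ maps $\bar J$ into $J$. The case $\sigma'<\sigma$ is the same. ∎

*Proof of Theorem 1.* Suppose that $\Theta$ has finite Wilcoxon rank $N$.

**Step 1: Reduction to a finite mixture.** By Lemma S2, distinct points of $\Theta$ have distinct scales. These scales fill an interval. Let $\theta_1$ be the point with the largest scale $\sigma_1$.

Let $\mathcal V$ be the $N$-dimensional span of the functions $K(\theta,\cdot)$ on $\Theta$. We claim that zero is a finite convex combination of those with $\theta\in\Theta\setminus\{\theta_1\}$. Otherwise, some nonzero linear functional $\Lambda$ on $\mathcal V$ is nonnegative on all of them. It is then nonnegative on $K(\theta_1,\cdot)$ too, since $\theta_1$ is not isolated. But

$$\int\Lambda\{K(\theta,\cdot)\}\,d\nu(\theta)=\Lambda(g_\nu)=0.$$

The integrand is continuous and $\nu$ has support $\Theta$, so the integrand vanishes on $\Theta$. This gives $\Lambda=0$, a contradiction.

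Thus there is a finitely supported probability measure $\nu'$ on $\Theta$ with $g_{\nu'}=0$ on $\Theta$, and its largest scale $\sigma_2$ is less than $\sigma_1$.

**Step 2: Continuation.** Fix $\sigma>\sigma_2$. The continuous function $g_{\nu'}(\cdot,\sigma)$ increases from $-\pi_*$ to $1$, where $\pi_*=1-F_{\nu'}(y_*)\in(0,1]$. It therefore has a zero.

By Lemma S2(ii), applied at each atom of $\nu'$, every atom is nested in any such zero. Near that zero, $g_{\nu'}$ is analytic by Lemma S1, and its derivative in $\mu$ is positive by Lemma S2(i). The zero is therefore unique. Call it $\bar\mu(\sigma)$. The implicit function theorem makes $\bar\mu$ analytic on $(\sigma_2,\infty)$.

Write $\bar\theta(\sigma)=(\bar\mu(\sigma),\sigma)$. This curve lies in $\Theta$ when $\sigma\le\sigma_1$. By Lemma S2(ii), each of its points is nested in all later ones. Hence the matrix

$$\big(K(\bar\theta(t_i),\bar\theta(t_l))\big)_{i,l\le M},$$

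whose diagonal is zero, is analytic on the connected set $\sigma_2<t_1<\cdots<t_M$. Its minors of order $N+1$ vanish on the open subset where $t_M<\sigma_1$, and so they vanish everywhere. The whole curve has Wilcoxon rank at most $N$.

**Step 3: The limit at large scale.** Put $z_\sigma=-\bar\mu(\sigma)/\sigma$. Suppose $z_\sigma\to z\in[-\infty,\infty]$ along a sequence $\sigma\to\infty$. Then $\sigma(\epsilon-z_\sigma)$ tends to $+\infty$ on $\{\epsilon>z\}$ and to $-\infty$ on $\{\epsilon<z\}$. Passing to the limit in $g_{\nu'}(\bar\theta(\sigma))=0$ gives

$$1-G(z)-\pi_*G(z)=0.$$

This determines a unique $z\in J$, so $z_\sigma\to z$.

Set $\zeta=\epsilon-z$ if $y_*=-\infty$, and $\zeta=(\epsilon-z)_+$ otherwise. With $\zeta'$ an independent copy, let $\Omega(t)=E\operatorname{sgn}(e^t\zeta'-\zeta)$. By dominated convergence,

$$K\big(\bar\theta(\sigma e^a),\bar\theta(\sigma e^b)\big)\longrightarrow\Omega(b-a)\qquad(\sigma\to\infty).$$

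In the censored case this uses the fact that two errors below $z$ are eventually both censored, and hence tied. Every finite matrix $(\Omega(b_i-a_l))$ therefore has rank at most $N$.

**Step 4: A dilation kernel of finite rank is zero.** The function $\Omega$ has limits at $\pm\infty$. Thus, for each $h$, the difference $\Delta(t)=\Omega(t+h)-\Omega(t)$ tends to zero in both directions. The matrix

$$\big(\Delta\{t+(i-l)R\}\big)_{i,l\le N+1}$$

has rank at most $N$, because it is obtained by subtracting rows of a matrix from Step 3. As $R\to\infty$, it tends to $\Delta(t)$ times the identity. Hence $\Delta(t)=0$ for all $t$ and $h$, and $\Omega\equiv\Omega(0)=0$.

Without censoring, this says that the errors are balanced. With censoring, it contradicts $\Omega(+\infty)=P(\zeta>0)^2>0$. Both conclusions are incompatible with (3).

Finally, a pairwise tied path has rank zero, and $g_\nu=0$ on it for any $\nu$ supported on the path. This proves the last assertion. ∎

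### S1.3 Proofs of Theorem 2 and Proposition 2

Boxes have only $2s$ parameters, whereas blindness will impose arbitrarily many independent equations on the design. The next lemma turns this into an almost-sure statement. It is a dimension count of the kind used by Sauer et al. (1991). Give $\Xi=[-1,1]^{\mathbb N}$ the product topology and the uniform product measure.

**Lemma S3 (Avoidance).** *Let $\Phi:\mathcal A\times\Xi\to\mathbb R^N$ and each $\partial\Phi/\partial\xi_l$ be continuous. Suppose $\Phi$ is $\alpha$-Hölder in $A$, uniformly in $\xi$, and $N\alpha>2s$. For almost every $\xi$, there is no $A$ at which $\Phi(A,\xi)=0$ and the vectors $\partial\Phi/\partial\xi_l$ span $\mathbb R^N$.*

*Proof.* At a point where these vectors span, choose $N$ coordinates $v$ of $\xi$ with an invertible Jacobian, and denote the remaining coordinates by $v^*$. On a compact product neighborhood, continuity of the Jacobian gives

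$$|\Phi(A,v,v^*)-\Phi(A,v',v^*)|\ge c|v-v'|.$$

Fix $v^*$. Two zeros $(A,v)$ and $(A',v')$ in this neighborhood satisfy $|v-v'|\le C|A-A'|^\alpha$. The values of $v$ that occur in zeros can therefore be covered by $O(\delta^{-2s})$ balls of radius $C\delta^\alpha$, for every $\delta>0$. They form a null set.

The projection to $\Xi$ of the zeros in the neighborhood is compact, and it is null by Fubini's theorem. Countably many such neighborhoods cover all points where the derivatives span. ∎

*Proof of Theorem 2.* Write $K(\mathbf x,\mathbf x')$ for $K(\theta(\mathbf x),\theta(\mathbf x'))$, and let $\tilde q$ be the right side of (4). Define

$$g(\mathbf x)=\int K(T_A\mathbf u',\mathbf x)\,\tilde q(T_A\mathbf u')\,d\mathbf u',\qquad h_j(t)=\int_{u_j=t}g(T_A\mathbf u)\,\tilde q(T_A\mathbf u)\,d\mathbf u_{-j}.$$

By bilinearity, $\int_t^1h_j$ is a positive multiple of $\pi(1-\pi)\omega(F_L,F_R)$. Thus $A$ is blind if and only if every $h_j$ vanishes identically.

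Let $\alpha\le1$ be a common Hölder exponent of $\theta$ and $q_0$, and fix $N>2s/\alpha$. Consider the maps of $(A,\xi)$ given by

$$\big(h_j(t_i)\big)_{i\le N}\qquad\text{and}\qquad\big(g(T_A\mathbf u_i)\big)_{i\le N},$$

with rational $t_i$ and $\mathbf u_i$. There are countably many, and each satisfies the hypotheses of Lemma S3. Take $\xi$ outside all their exceptional sets. Suppose that $A$ is blind and $\operatorname{osc}(A)>0$.

**Case 1: $g$ is not identically zero on $A$.** Choose $j$ with $\ell_j>0$. Choose distinct rationals $t_1,\ldots,t_N$ such that $g$ is not identically zero on any of the corresponding slices of $A$. The first map vanishes at $(A,\xi)$.

Suppose a vector $(c_i)$ is orthogonal to all its partial derivatives. Differentiating both occurrences of $\tilde q$ gives, for every monomial $\varphi$,

$$\sum_ic_i\int_{u_j=t_i}(g\varphi)(T_A\mathbf u)\,d\mathbf u_{-j}+\int\varphi(T_A\mathbf u)\,b(\mathbf u)\,d\mathbf u=0,$$

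where $b$ is bounded and does not depend on $\varphi$. By the Weierstrass theorem, the signed measure on $A$ represented by the left side is zero. Its second part gives no mass to the slices. Hence $c_ig=0$ on the $i$th slice, and every $c_i$ is zero. The derivatives span $\mathbb R^N$, contrary to the choice of $\xi$.

**Case 2: $g=0$ on $A$.** The distribution of $\theta(T_A\mathbf U)$ has compact, connected support $\theta(A)$, and it satisfies the hypotheses of Theorem 1. So $K$ has infinite rank on $A$. By continuity, there are rational $\mathbf u_1,\ldots,\mathbf u_N$ for which the functions $K(\cdot,T_A\mathbf u_i)$ are linearly independent on $A$. The second map vanishes at $(A,\xi)$.

If $(c_i)$ is orthogonal to its partial derivatives, then $\sum_ic_iK(\cdot,T_A\mathbf u_i)$ is orthogonal to all polynomials on $A$. It therefore vanishes, and every $c_i$ is zero. This again contradicts the choice of $\xi$. ∎

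*Proof of Proposition 2.* (a) Let $A$ be blind. If $X_j$ enters the location through a component $\mu_j$, its conditional mean rank score in $A$ is a strictly increasing function of $\mu_j(X_j)$. Hence every such component is constant on $A$.

Now suppose a component $b_j$ of $\log\sigma$ is nonconstant on $A$. By independence, blindness gives $E\Omega_0(v+Z)=0$ for all $v$ in the range of $b_j$ on $A$, where $Z$ is a bounded random variable. The left side is analytic by Lemma S1, so it vanishes for every real $v$.

The function $\Omega_0$ has bounded variation, since the sign that defines it is monotone in $t$ for each pair of errors. The Fourier transform of $d\Omega_0$, multiplied by the characteristic function of $-Z$, is therefore zero. That characteristic function is entire and has isolated zeros. Hence $d\Omega_0=0$, and the errors are balanced, a contradiction.

(b) Let $M=\sup_{z\in J}|z|$. Consider the compact convex set of $M$-Lipschitz functions $\mu$ on $[0,1]$ with $\mu(0)=0$. Given $\mu$, let $Y$ have the resulting marginal distribution, and let $\tilde\mu(x)$ be the median of $Y-(1+x)\epsilon'$. This median is unique, because the support is an interval. It is $M$-Lipschitz in $x$ and 1-Lipschitz in $\mu$ for the supremum norm.

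By Schauder's theorem, the map $\mu\mapsto\tilde\mu-\tilde\mu(0)$ has a fixed point. At that point, every conditional distribution, shifted by $\tilde\mu(0)$, is tied with the distribution of $Y$. Averaging over $x$ gives $E\operatorname{sgn}\{Y'+\tilde\mu(0)-Y\}=0$. The unique median of $Y'-Y$ is zero, so $\tilde\mu(0)=0$ and the root is blind. ∎

### S1.4 Consistency of the WRF Distribution Estimator

Up to boundaries, a node $\mathcal N$ is the product of a box $A$ and a rectangle in the noise covariates. We write $\operatorname{osc}(\mathcal N)=\operatorname{osc}(A)$. The population version of (2) is

$$S=\{P(L)P(R)/P(\mathcal N)\}^{1/2}|\omega(F_L,F_R)|.$$

For a split on a relevant covariate, $S=P(\mathcal N)^{1/2}\Gamma_A(j,t)$. For a split on a noise covariate, $S=0$. Any population split with data in both children has the same $\hat S$ as the candidate split that divides those observations in the same way.

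We use two Vapnik–Chervonenkis bounds (Boucheron et al., 2005, Section 3 and Theorem 5.1). Suppose a class of sets picks out at most $\mathbb S$ subsets of any $2m$ points, and let $P_m$ be the empirical measure. Then

$$E\sup|P_m-P|\le C\{\log(2\mathbb S)/m\}^{1/2}.$$

Also, with probability at least $1-\delta$,

$$\sup|P_m^{1/2}-P^{1/2}|\le2\{\log(8\mathbb S/\delta)/m\}^{1/2}.$$

The second bound combines the two one-sided relative deviation inequalities.

**Lemma S4 (Concentration).** *(i) Fix $D$. With probability at least $1-1/n$, all splits whose children contain data and restrict at most $D$ covariates satisfy*

$$\|\hat F_L-F_L\|\le C_D\eta_n/P(L)^{1/2},\qquad|\hat S-S|\le C_D\eta_n.\tag{S2}$$

*On the same event, $|P_m(L)^{1/2}-P(L)^{1/2}|\le C_D\eta_n$. These statements hold for a given subsample or for the full sample.*

*(ii) If $L(\mathbf X)$ is the leaf of one tree containing $\mathbf X$, then*

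$$\mathcal R_n\le C\,E\operatorname{osc}\{L(\mathbf X)\}+C\{\log(np)/k\}^{1/2}.\tag{S3}$$

*Proof.* (i) Apply the second bound to rectangles in $(\mathbf x,y)$ that restrict at most $D+1$ coordinates. Here $\log\mathbb S\le C_D\log(np)$, so the square roots of their probabilities are estimated within some $\eta\le C_D\eta_n$.

Put $a=P(L)^{1/2}$ and $e=P(L,Y\le y)^{1/2}$. Then $|\hat e/\hat a-e/a|\le2\eta/a$, and so $\|\hat F_L-F_L\|\le4\eta/a$. With $b=P(R)^{1/2}$, the weight in $S$ is $ab/(a^2+b^2)^{1/2}$. It is at most $\min(a,b)$ and is 1-Lipschitz in each argument. By (1), $|\hat S-S|\le18\eta$.

(ii) By convexity, it suffices to treat one tree. By (S1), $\|F_L-F_{\mathbf x}\|\le C\operatorname{osc}(L)$ for $\mathbf x\in L$.

For the estimation error we count whole partitions, following Lugosi and Nobel (1996). We may assume $k\le n$, and the tree then has at most $n/k$ leaves. For any thresholds $y_L$,

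$$\sum_LP(L)|\hat F_L(y_L)-F_L(y_L)|\le\sum_L|(P_n-P)(L,Y\le y_L)|+\sum_L|(P_n-P)(L)|.$$

The right side is at most $4\sup|P_n-P|$, where the supremum is over unions of leaves of trees on $\mathbb R^{p+1}$ with at most $2n/k$ leaves. Counting tree shapes, splits and leaf labels gives $\log\mathbb S\le C(n/k)\log(np)$. The first bound completes the proof. ∎

*Proof of Theorem 3(a).* As in Scornet et al. (2015), we use compactness to pass from cells with zero criterion to cells with small variation. Fix $\tau>0$. Since the design is revealing, there is $v>0$ such that

$$\operatorname{osc}(A)\ge\tau\quad\Longrightarrow\quad\Gamma^*(A)\ge v.$$

Call a split *useful* if $\Gamma_A(j,t)\ge v/2$. By uniform continuity, there is $\beta>0$ such that every useful split has $\ell_j\ge\beta$ and $\beta\le t\le1-\beta$. Each one shortens a side of length at least $\beta$ by a factor of at most $1-\beta$. Thus no path contains more than some fixed number $D_0$ of useful splits.

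Fix $D$ and $\delta>0$, and work on the event in Lemma S4(i). Consider a node of depth less than $D$, with $P(\mathcal N)\ge\delta$ and $\operatorname{osc}(\mathcal N)\ge\tau$. For large $n$, its best population split is admissible and passes the threshold. If the covariate of that split is drawn, the chosen split satisfies

$$S\ge P(\mathcal N)^{1/2}v-2C_D\eta_n\ge P(\mathcal N)^{1/2}v/2,$$

and so it is useful. If that covariate is not drawn, then $\lambda=0$ by Assumption 3, and the node is still split.

Follow the path of the new point $\mathbf X$. The chance that it enters a node of probability below $\delta$ by depth $D$ is at most $2^{D+1}\delta$. Otherwise, its leaf can have oscillation at least $\tau$ only if the best covariate is drawn at most $D_0$ times in the first $D$ steps. Given the data, $\mathbf X$ and earlier draws, each draw contains that covariate with probability at least $\rho$, where $\rho=1$ if $\textit{mtry}=p$. Therefore

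$$\limsup_nP[\operatorname{osc}\{L(\mathbf X)\}\ge\tau]\le2^{D+1}\delta+P\{\operatorname{Binomial}(D,\rho)\le D_0\}.$$

Let $\delta\to0$ and then $D\to\infty$. The result follows from (S3). ∎

*Proof of Theorem 3(b).* Define

$$V(A)=\sum_j\int_0^1\{\pi(1-\pi)\omega(F_L,F_R)\}^2dt,\qquad W(A)=\iint|\theta(T_A\mathbf u)-\theta(T_A\mathbf u')|^2d\mathbf u\,d\mathbf u'.$$

By Lemma S1 and the integral formulas in Section S1.3, both are analytic near $\mathcal A$. Since the design is revealing, $V=0$ implies $W=0$ on $\mathcal A$. For analytic functions with this property on a compact polytope, the Łojasiewicz inequality gives $V\ge cW^{\gamma_1}$ for some $\gamma_1>0$ (Bierstone and Milman, 1988, Theorem 6.4).

We have $V\le s(\Gamma^*)^2$, and Lipschitz continuity of $\theta$ gives $W\ge c\operatorname{osc}^{2s+2}$. Hence, for some $\gamma_2>0$,

$$\Gamma^*(A)\ge c\operatorname{osc}(A)^{\gamma_2}.$$

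Lipschitz continuity of $q$ and $F_{\mathbf x}$ also gives $\Gamma_A(j,t)\le C\ell_j\{t(1-t)\}^{1/2}$. A split with $\Gamma_A\ge v/2$ therefore leaves side $j$ of each child with length at least $cv^2$.

We may assume that $k\ge\log(np)$ and that $\lambda^2+k/n$ is small, since otherwise the bound is trivial. Define $v$ by $v^{2s+2}=C_1(\lambda^2+k/n)$ with $C_1$ large. Choose $\tau=Cv^{1/\gamma_2}$ so that $\operatorname{osc}(A)\ge\tau$ implies $\Gamma^*(A)\ge v$.

On the event in Lemma S4(i) with $D=s+1$, we claim that every node with oscillation at least $\tau$ restricts only relevant covariates, has all sides at least $cv^2$, and is split. Suppose the first two properties hold at such a node, as they do at the root. Its best population split has $S\ge cv^{s+1}$ and children of probability at least $cv^{2s}$. By the choice of $C_1$, that split is admissible and passes the threshold, and the chosen split has $\Gamma_A\ge v/2$. Both properties pass to the children, which proves the claim by induction.

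Every leaf thus has oscillation below $\tau$, and (S3) gives the result. ∎

*Proof of Corollary 2.* Apply Theorem 2 and the proof of Theorem 3(a) to the censored outcome. They give $E\operatorname{osc}\{L(\mathbf X)\}\to0$. Oscillation is defined through $\theta$, and the proof of (S3) does not depend on how the partition was chosen. So (S3) applies to the uncensored outcome. ∎

### S1.5 Proof of Theorem 4

(a) All conditional distributions are tied, so $S=0$ for every split. By (S2), each tree consists of the root alone with probability at least $1-1/n$. The last paragraph of the proof of (b) then applies.

(b) Write $\mu,\sigma$ and $\mu',\sigma'$ for the parameters at two covariate values. For either criterion, their pairwise contrast has the form $\phi_{\sigma,\sigma'}(\mu'-\mu)$, with $\phi_{\sigma,\sigma'}$ odd. For squared error, $\phi(z)=z$. For Wilcoxon splitting with symmetric errors,

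$$\phi_{\sigma,\sigma'}(z)=E\operatorname{sgn}(z+\sigma'\epsilon'-\sigma\epsilon).$$

In the second case $f$ is bounded, and it is bounded away from zero near the origin. We can therefore choose $a$ so that, in either case, $c\le\phi'\le C$ on $[-ad,ad]$ for all $\sigma,\sigma'\in[1,2]$.

Consider a node that restricts only the first $d$ covariates, and let $\ell$ be the longest of those sides. First take the uniform design. A split on any other covariate has contrast zero, because $\mu'-\mu$ is symmetric and independent of the scales. A split on the longest side has contrast

$$E\{\phi(Z+\Delta)-\phi(Z)\}\ge cE\Delta=ca\ell/2.$$

Here $\Delta\ge0$ is the difference in location contributed by that side, and $Z$ is the symmetric contribution of the other sides.

Replacing the uniform design by $q$ changes every contrast by at most $C\delta\ell$. For small $\delta$, the first kind of contrast is thus at most $C\delta\ell$ in absolute value, and the second is at least $c\ell$.

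If the node is split, it contains at least $2k$ subsample observations. Its sample median split on the longest side is then admissible. By Lemma S4(i), $P(\mathcal N)\ge ck/n$ and this split has $S\ge cP(\mathcal N)^{1/2}\ell$. Also $\ell\ge cP(\mathcal N)^{1/d}$. For small $\delta$, its population score therefore exceeds that of every split outside the first $d$ covariates by at least

$$c(k/n)^{1/2+1/d}\ge cn^{-1/2+\beta},\qquad\beta=\gamma/2-(1-\gamma)/d>0.\tag{S4}$$

For Wilcoxon splitting, (S4) dominates the error in (S2).

For squared error, put $M=n^{\beta/2}$. Because all moments are finite, $\max_i|Y_i|\le M$ with probability tending to one, and $\sup_{\mathbf x}E\{(|Y|-M)_+\mid\mathbf x\}\le1/n$ for large $n$. Hence

$$|\bar Y_L-E(Y\mid L)|\le2M\|\hat F_L-F_L\|+1/n.$$

The proof of (S2) now gives $|\hat S-S|\le CM\eta_n$, which (S4) also dominates. By induction, with probability tending to one, a tree splits only on $X_1,\ldots,X_d$.

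Finally, take two covariate vectors that differ only in the scale covariate, by $1/2$. Their conditional distributions are at distance at least $c$. The distance between their forest predictions is at most the fraction of trees that split on that covariate, and this fraction tends to zero in expectation. The triangle inequality and the positive lower bound on $q$ give $\liminf\mathcal R_n>0$. ∎

### S1.6 Proof of Theorem 5

For a box $A$ that is not a point, let $\ell$ be its longest side. We first show that there is $c_0\in(0,1)$ such that

$$c_0\ell^r\le\Gamma^*(A)\le\ell^r/c_0,\tag{S5}$$

and

$$\Gamma_A(j,t)\ge\Gamma^*(A)/2\quad\Longrightarrow\quad c_0\le t\le1-c_0\ \text{ and }\ \ell_j\ge c_0\ell.\tag{S6}$$

It suffices to show that every sequence of boxes has a subsequence along which the ratios $\ell_j/\ell$ converge and $\ell^{-r}\Gamma_A$ converges uniformly to a continuous limit with three properties. The limit must be nonzero, must vanish at $t=0,1$, and must vanish for each $j$ with $\ell_j/\ell\to0$.

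Pass to a subsequence along which the boxes and the ratios converge. If the limiting box is not a point, $\sigma$ is nonconstant on it. The three properties then follow from continuity and the revealing design.

If the limit is a point $\mathbf x_0$, the density of $\mathbf U$ tends uniformly to one. Uniformly in $\mathbf u$ and $\mathbf u'$,

$$\ell^{-r}K(T_A\mathbf u,T_A\mathbf u')\longrightarrow\kappa\,\phi\{\boldsymbol\beta^\top(\mathbf u'-\mathbf u)\},\qquad\phi(z)=\operatorname{sgn}(z)|z|^r,$$

where $\beta_j=\partial_j\log\sigma(\mathbf x_0)\lim(\ell_j/\ell)$. Note that $\boldsymbol\beta\ne0$. The limiting contrast of a split on $j$ is $\kappa E\phi(\beta_j\Delta+Z)$, with $\Delta>0$ and $Z$ symmetric and independent of $\Delta$. Since $\phi$ is odd and strictly increasing, this contrast vanishes exactly when $\beta_j=0$. The three properties follow, and so do (S5) and (S6).

Now work on the events in Lemma S4(i), with $D=s+1$, for both the subsample and the full sample. Take $C_0$ large enough that $|\hat S-S|\le\lambda/4$. Note that $\lambda=C_0h_n^{s/2+r}$. We show by induction that every node restricts only relevant covariates and satisfies

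$$\min_j\ell_j\ge c_0^2\ell,\qquad\ell\ge c_1h_n.\tag{S7}$$

At such a node, (S5) shows that the best population score $S^*$ is of order $\ell^{s/2+r}$, with constants independent of $c_1$. By (S6), the children of the best split have probability at least a constant times $h_n^s$. That split is therefore admissible for large $n$.

If the node is split, the chosen split has $\hat S\ge\max(\lambda,S^*-\lambda/4)$. Hence $S\ge3\hat S/4$ and $S^*\le5\hat S/4$, so

$$S\ge3S^*/5\qquad\text{and}\qquad S\ge3\lambda/4.$$

The split is thus on a relevant covariate and satisfies (S6), and $\ell\ge c_2h_n$ for a constant $c_2$ independent of $c_1$. All sides of the children are at least $c_0^2\ell$. Taking $c_1=c_0^2c_2$ completes the induction.

If the node is a leaf, then $S^*<5\lambda/4$, so $\ell\le Ch_n$. Together with (S7), this shows that all sides of all leaves are of order $h_n$. By (S1) and (S2), the error of the tree is everywhere at most

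$$Ch_n+C\eta_nh_n^{-s/2}=Ch_n+Ch_n^r\le Ch_n.$$

The exceptional event has probability at most $2/n$. Convexity gives the upper bound for the forest.

For the lower bound, pair each point in the lower half of a leaf, in coordinate 1, with its translate by $\ell_1/2$. The two log scales differ by an amount of order $h_n$. Evaluating the distribution functions at $\sigma(\mathbf x)z_0$, for a fixed $z_0\in J\setminus\{0\}$, shows that they are at distance at least $ch_n$. A single tree makes the same prediction at both points. Integrating the triangle inequality against $q$ gives $\mathcal R_n\ge ch_n$. ∎
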